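# Local Differential Privacy Matches a Trusted Curator for Analytical Queries on Ad Hoc Cohorts of Large Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-dimensional analytical (MDA) query sums a public measure over the rows that satisfy a predicate on sensitive dimensions. Mechanisms under local differential privacy (LDP) let the analyst choose the measure, and any subset of rows (a *cohort*), after the data is collected. We show that in large tables this freedom removes the advantage of a trusted curator who publishes one release.

First, every $\epsilon$-differentially private release of $n$ records from a finite domain $X$ can be simulated on cohorts of $s$ rows by a one-round LDP protocol with the same $\epsilon$, up to total variation distance $4s\sqrt{(1+\epsilon)|X|/n}$. Hence, for fixed $s$, $X$ and any bounded loss, the two models have the same minimax risk as $n\to\infty$.

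Second, for $\epsilon\le1$ and any family of predicates whose factorization norm is at least $360\epsilon$, the two models agree up to an absolute constant on all sufficiently large cohort sizes, including $s=n$.

Third, we determine the optimal error of queries with $k$ range constraints on $d$ dimensions of size $m$ in both models, for every $\epsilon$, up to factors depending only on $k$. The lower bound assumes $n\ge sm^k$, and that $s$ and the optimal per-row variance exceed a constant depending on $k$.

## 1 INTRODUCTION

Online services keep one row per user, and analysts query these tables long after the rows are gathered. Differential privacy (DP) [12] can protect the sensitive columns in two ways. A trusted curator can read the exact table and publish a noisy release. Or each user can randomize their own record, which is local differential privacy (LDP). The second option is usually seen as a costly substitute for the first. For one count over $n$ users at constant $\epsilon$, a curator has constant error, while a one-round local protocol has error of order $\sqrt n$ [3].

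**Data model and ad hoc cohorts.** Wang et al. [26] studied LDP for tables that mix sensitive dimensions with public columns. Their server stores one randomized report beside each public row. It can later filter the rows by any public condition, weight them by any public measure, and estimate a sum under a predicate on the sensitive dimensions. Their encoder never looks at the public columns, so its error bound holds for every filter and every measure. We call the filtered set of rows a *cohort*.

**Example 1.1.** *A retailer privatizes the columns* Age *and* Salary *in January. In June an analyst obtains a list $U$ of accounts that answered a campaign, and asks:*

`SELECT SUM(Purchase) FROM T WHERE Id IN U AND Age ∈ [30,40] AND Salary ∈ [50K,150K]`

*The list did not exist in January, and it may be correlated with age and salary.*

Two questions arise. What is the smallest error possible for such queries? And how much of it is caused by the lack of trust?

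**Challenges.** For one sensitive bit, reconstruction attacks show that even a curator must have error of order $\sqrt n$ on some cohorts [10]. This does not account for the factors that dominate MDA queries, namely powers of the number of dimensions and of the logarithm of their size. A curator can adapt to the table, correlate noise across rows, and support biased, nonlinear estimators. Lower bounds for one-round LDP do not cover such a release.

**Contributions.** We prove three results about releases that must be accurate on every cohort of a given size.

1. *Exact simulation (Theorem 3).* If $n\gg(1+\epsilon)s^2|X|$, whatever a curator's release achieves on all cohorts of size $s$ is achieved by a one-round local protocol with the same $\epsilon$. This covers every task with bounded loss, linear or not.

2. *Large cohorts (Theorem 6).* For $\epsilon\le1$, any family of predicates with factorization norm $\gamma\ge360\epsilon$, and all sufficiently large $s\le n$, the optimal squared error is $\Theta(s\gamma^2/\epsilon^2)$ with or without a curator.

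3. *Range constraints at every budget (Theorems 7 and 9).* Consider $k$ range constraints on $d$ dimensions with $m=2^L$ values each. Up to factors depending on $k$, the optimal squared error in both models is $s\min(s,V)$, where
$$
V\asymp\begin{cases} d^kL^{2k}/\epsilon^2 & \epsilon\le1,\\ d^kL^{2k}/e^{\epsilon} & 1\le\epsilon\le 1+k\ln L,\\ \big(dL/(\epsilon-k\ln L)\big)^k & \epsilon\ge1+k\ln L.\end{cases}
$$
This holds when $n\ge sm^k$ and $\min(s,V)$ exceeds a constant depending on $k$.

The lower bounds also hold for $(\epsilon,\delta)$-DP with small $\delta$, so they cover interactive local protocols and shuffled protocols. They do not apply to a curator who is told the cohort in advance.

**Organization.** Section 2 fixes the model. Section 3 gives the simulation. Section 4 treats large cohorts and Section 5 treats range constraints. Sections 6 and 7 discuss limitations and related work. All proofs are in Appendix A.

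## 2 PRELIMINARIES

### 2.1 Tables, Cohorts and Queries

A table is $D=(D_1,\dots,D_n)\in X^n$, where $X$ is finite. Row numbers are public and the records $D_i$ are sensitive. A query consists of a predicate $q:X\to\{0,1\}$, a cohort $U\subseteq[n]$ and a public measure $w\in\mathbb R^n$. Its answer is $\sum_{i\in U}w_iq(D_i)$.

Our upper bounds hold for all $w$. Our lower bounds already hold for COUNT queries, where $w\equiv1$.

### 2.2 Trust Models

**Definition 1 (Curator [12]).** *A randomized map $M$ on $X^n$ is an $(\epsilon,\delta)$-curator if*
$$\Pr[M(D)\in O]\le e^\epsilon\Pr[M(D')\in O]+\delta$$
*for all events $O$ and all tables $D,D'$ that differ in one record.*

The curator publishes $Y=M(D)$ once. An analyst then answers queries from $Y$ in an arbitrary way.

**Definition 2 (One-round LDP).** *The server draws public coins, which specify distributions $(R_x)_{x\in X}$ with $R_x\le e^\epsilon R_{x'}$ for all $x,x'$. A user holding $x$ sends one independent sample from $R_x$.*

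All users run the same randomizer. The transcript of such a protocol is an $(\epsilon,0)$-curator. So is the transcript of any interactive $\epsilon$-LDP protocol.

### 2.3 Error Metric

For a curator, an analyst and a family $Q$ of predicates, let
$$
\mathrm{Err}(s)=\max_{D,\ |U|\le s,\ q\in Q}\ \mathbf E\Big[\Big(\text{answer}-\sum_{i\in U}q(D_i)\Big)^2\Big].
$$
The expectation is over the coins of the curator and the analyst. As in [26], the guarantee is for each query separately, and the query does not depend on those coins. Answering 0 gives $\mathrm{Err}(s)\le s^2$.

We write $\omega=(e^\epsilon-1)^2/e^\epsilon$. Entropy and information are in nats. Proofs are written for countable output spaces. In general one replaces sums by integrals against a measure dominating the finitely many laws of $M(D)$.

## 3 SIMULATING A CURATOR LOCALLY

The server runs the curator on a *synthetic* table that is independent of the real users. Each real user then reports the number of a synthetic row that plausibly holds their record. The analyst treats these rows as the cohort. Let $N=|X|$.

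---

**Algorithm 1: Local simulation of a curator $M$ for $s$ users**

**Server side** (public coins). Let $b=\lfloor (n-1)/(2N)\rfloor$ and $K=\lfloor b/s\rfloor$.

1. For each $x\in X$, draw $n_x$ uniformly and independently from $\{b+1,\dots,2b\}$.
2. Choose distinct uniformly random rows $I_{x,j}$, for $x\in X$ and $j\le n_x$. Put record $x$ in row $I_{x,j}$, and a fixed record in all other rows. Call this table $D$.
3. Draw $Y=M(D)$, and draw $t$ uniformly from $\{0,s,\dots,(K-1)s\}$.
4. Publish $F=\big(t,\,Y,\,(I_{x,j})_{x\in X,\,j\le t}\big)$.

**Client side** (record $x$). Let $p_x$ be the conditional law of $I_{x,b+1}$ given $F$. Send a row number drawn from $R_x$, the $\epsilon$-LDP correction of $p_x$ constructed in Appendix A.

---

The main idea is that revealing some rows destroys correlations among the others. Each revealed row can only lower the entropy of the position of an unrevealed one. DP keeps that entropy within a window of width $O(1+\epsilon)$. So for most $t$, revealing $s$ further rows changes almost nothing, and those rows are nearly independent given $F$.

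**Theorem 3 (Simulation).** *Let $M$ be an $(\epsilon,\delta)$-curator on $X^n$, with $n\ge2$ and $\delta\le1/(4e^\epsilon\ln n)$. Let $s\le n$ and*
$$\eta=4s\sqrt{(1+\epsilon)N/n}+sN\delta .$$
*If $\eta<1$, Algorithm 1 is a one-round $\epsilon$-LDP protocol with the following property. For every $(x_1,\dots,x_s)\in X^s$ there are a random table $D$ and distinct rows $u_1,\dots,u_s$ with $D_{u_l}=x_l$ for all $l$, such that $Y$ and the $s$ reports are jointly within total variation distance $\eta$ of $(M(D),u_1,\dots,u_s)$. Here the coins of $M$ are independent of $(D,u_1,\dots,u_s)$.*

A *cohort task* assigns a loss in $[0,1]$ to each list of $s$ records, query and answer. Let $\mathcal R_{\rm cur}$ be the minimax expected loss for an $(\epsilon,\delta)$-curator and an analyst. The maximum is over tables, ordered cohorts of $s$ distinct rows, and queries. Let $\mathcal R_{\rm loc}$ be the minimax expected loss of one-round $\epsilon$-LDP protocols run on just $s$ users.

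**Corollary 4 (Equal risks).** *Under the assumptions on $n$, $s$ and $\delta$ in Theorem 3, every cohort task satisfies*
$$\mathcal R_{\rm loc}-\eta\le\mathcal R_{\rm cur}\le\mathcal R_{\rm loc}.$$

Thus one independent report stored beside each row, the design used in [26], is asymptotically optimal among all private releases. Every risk lower bound for public-coin one-round LDP also transfers to curators, with additive loss $\eta$.

## 4 LARGE COHORTS

Theorem 3 needs $s\ll\sqrt n$. For counts we now reach $s=n$, at the price of a constant factor.

### 4.1 Splitting a Cohort

Fix a distribution $\mu$ on $X$, and write $\langle g,f\rangle=\mathbf E_\mu[gf]$. Fix a row $i$ and the records $z$ of the other rows. Let $K_x$ be the law of the release when row $i$ holds $x$. Let $K_\mu=\mathbf E_{x\sim\mu}K_x$ and $f_y(x)=K_x(y)/K_\mu(y)$.

For a probability density $P$ with respect to $\mu$ and a function $\Delta$, define
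$$
J(P,\Delta)=\mathbf E_{i,z}\ \mathbf E_{y\sim K_\mu}\frac{\langle\Delta,f_y\rangle^2}{\langle P,f_y\rangle},
$$
where $i$ is uniform and $z\sim\mu^{n-1}$. This measures what the release reveals about one row when all other rows are known.

We draw two cohorts whose records have densities $P+\Delta$ and $P-\Delta$. If $J$ is small, the analyst cannot tell which is which.

**Lemma 5 (Cohort splitting).** *Suppose $\mathbf E_\mu\Delta=0$, $|\Delta|\le P\le 2n/s$ and $s\le n$. Suppose $q\in Q$ has $\beta=\langle\Delta,q\rangle>0$. If $sJ(P,\Delta)\le1/25$ and $s\beta^2\ge80$, then every analyst has $\mathrm{Err}(s)\ge s^2\beta^2/640$.*

### 4.2 Arbitrary Predicates

Fix $x_0\in X$. Let $\gamma=\gamma(Q)$ be the least number for which there are vectors with
$$q(x)-q(x_0)=\langle a_q,b_x\rangle,\qquad \|a_q\|_2\le\gamma,\qquad \|b_x\|_2\le1 .$$
This is the factorization norm $\gamma_2$ of the matrix $(q(x)-q(x_0))_{q,x}$.

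**Theorem 6 (Any family of predicates).** *There are absolute constants $c,C>0$ such that the following hold for $\epsilon\le1$.*

*i) A one-round $\epsilon$-LDP protocol has $\mathrm{Err}(s)\le Cs\gamma^2/\epsilon^2$ for all $s$.*

*ii) If $\gamma\ge360\epsilon$, there is $s_0=s_0(Q,\epsilon)$ such that, for $s_0\le s\le n$ and $\delta\le1/s$, every $(\epsilon,\delta)$-curator and analyst have $\mathrm{Err}(s)\ge cs\gamma^2/\epsilon^2$.*

Part i) is the factorization mechanism of Edmonds et al. [13]. Part ii) says that a curator cannot improve on it, even for cohorts that contain a constant fraction of the table. In particular, this covers the AND-OR predicates of [26].

## 5 MULTIPLE ORDINAL DIMENSIONS

Let $X=\{0,\dots,m-1\}^d$ with $m=2^L$ and $L\ge1$. Let $Q$ consist of the conjunctions of range constraints on at most $k\le d$ dimensions. Define
$$
\rho=\frac{\omega}{L^k},\qquad
V=\begin{cases}(dL)^k/\rho&\text{if }\rho\le2,\\ (dL/\log_2\rho)^k&\text{if }\rho>2.\end{cases}
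$$
This agrees with the expression in Section 1 up to factors depending on $k$. Below, $c_k$ and $C_k$ are positive constants that depend only on $k$.

### 5.1 A Mechanism for Every Budget

We use the hierarchy and level sampling of [26], with the unary encoding of [25]. The fan-out and the number of reported dimensions grow with $\rho$.

Fix $r\in\{k,\dots,d\}$ and $b\in[L]$, and let $h=\lceil L/b\rceil$. A *cell* of level $\ell\in[h]$ is a maximal set of values that share their first $\min(\ell b,L)$ bits. Every range is a disjoint union of cells, with at most $2^{b+1}$ cells on each level.

---

**Algorithm 2: Sampled hierarchy with parameters $(r,b)$**

**Client side.**

1. Choose $r$ dimensions uniformly, and an independent uniform level for each. Let $v$ be the tuple of cells containing the record.
2. For every tuple $v'$ of cells on those dimensions and levels, draw an independent bit $z_{v'}$. Its mean is $1/2$ if $v'=v$, and $1/(e^\epsilon+1)$ otherwise.
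3. Send the dimensions, the levels and the bits.

**Server side.** Pad the predicate with trivial ranges so that it constrains a set $S$ of exactly $k$ dimensions. Decompose each range into cells.

1. For a report, let $B$ be the set of tuples $v'$ whose cell on each dimension of $S$ belongs to the decomposition. If $S$ is not among the reported dimensions, let $B=\emptyset$.
2. With $\pi=\binom rk\big/\big(\binom dk h^k\big)$, compute
$$Z=\frac1\pi\sum_{v'\in B}\frac{z_{v'}-1/(e^\epsilon+1)}{1/2-1/(e^\epsilon+1)}.$$
3. Output $\sum_{i\in U}w_iZ_i$.

---

**Theorem 7 (Upper bound).** *For every $\epsilon>0$, Algorithm 2 is $\epsilon$-LDP and unbiased. For a suitable choice of $(r,b)$, its variance on every query is at most $C_k(1+V)\sum_{i\in U}w_i^2$.*

### 5.2 A Matching Bound for Every Curator

The hard cohorts concentrate near the corner of the query box, at all $L^k$ combinations of scales at once. For $\rho\le2$, Parseval's identity bounds the information in one row. For larger $\rho$ that bound is too weak. We must show that about $k\ln L$ of the budget is unusable, and that the rest helps only polynomially. The tool is a weighted inequality in the style of [8, 27], which we apply once for each constraint.

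**Lemma 8 (Weighted martingale inequality).** *Let $\chi_1,\dots,\chi_p$ be independent uniform signs. Let $H=\sum_ja_j\chi_j$, where $a_j$ depends only on $\chi_1,\dots,\chi_{j-1}$. Let $W>0$ be a function of the signs with $\max W\le\Gamma\min W$. Then*
$$\mathbf E[WH^2]\le13(2+\ln\Gamma)\,\mathbf E\Big[W\sum_ja_j^2\Big].$$

**Theorem 9 (Lower bound).** *Let $\epsilon>0$, $s\le n$, $\delta\le1/s$ and $\min(s,V)\ge C_k$. Suppose that either*

*(a) $n\ge sm^k$, or*

*(b) $\rho\le2$ and $n\ge Vm^{2k}$.*

*Then every $(\epsilon,\delta)$-curator and analyst have $\mathrm{Err}(s)\ge c_k\,s\min(s,V)$.*

The better of Algorithm 2 and the answer 0 matches this bound. Case (b) includes $s=n$.

### 5.3 Performance Comparison

For small $\epsilon$, the per-row variance bounds in [26] are of order $L^{k+d}/\epsilon^2$ for HIO and $d^{2k}L^{3k}/\epsilon^{2k}$ for SC. Under the hypotheses of Theorem 9, the optimum for $s\ge V$ is $d^kL^{2k}/\epsilon^2$. So when $k=d$ is fixed, HIO already has optimal order, even against a curator.

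The two theorems also say how to spend a larger budget. Until $e^\epsilon$ reaches about $L^k$, a user should report one level of a binary hierarchy on each of $k$ dimensions. For $\epsilon\ge1$ the error then falls exponentially in $\epsilon$. Past that point the fan-out should grow, and later the number of reported dimensions. While $V\ge C_k$, the error falls only as $(\epsilon-k\ln L)^{-k}$.

## 6 EXTENSIONS AND DISCUSSION

**Smaller tables.** If $2^k\le n/s<m^k$, restrict each dimension to $2^{L'}$ values, where $L'=\lfloor\log_2(n/s)/k\rfloor$, and apply Theorem 9(a). If also $n/s\ge m^a$ for a fixed $a>0$, then $L'\ge aL/(2k)$. The same bound follows, with constants depending on $k$ and $a$.

**Where trust still helps.** Our results concern one release that must serve every cohort. A curator who knows a small set of cohorts in advance, or who keeps the data and answers a limited number of queries online [14], can do much better. We do not determine how rich the set of allowed cohorts must be before this advantage disappears.

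**Other limits.** We do not claim that the dependence of $\eta$ on $s$ and $N$ is optimal. Nor do we optimize computation, report length, or the dependence of the constants on $k$.

## 7 RELATED WORK

**Range queries under LDP.** Hierarchies of intervals come from centralized DP [15] and were brought to LDP in [9, 26]. Grids [28] and adaptive hierarchies [11] improve their practical accuracy.

Edmonds et al. [13] characterize one-round LDP for linear queries at small $\epsilon$, up to logarithmic factors, by factorization norms. The norms of boxes are computed in [20]. The small-$\epsilon$ case of Theorem 7 follows from these known methods.

In one dimension, Liu et al. [18] prove a squared-logarithm lower bound that allows interaction, and Aamand et al. [1] study adaptivity for quantiles. Large budgets are treated for histograms in [7], and public features for local estimation in [19]. The local lower bounds in these works do not apply to a trusted curator.

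**Central versus local privacy.** The closest precursor is the reconstruction bound of Dinur and Nissim [10] for subset sums of one sensitive bit. It was extended to many statistics involving public attributes in [16]. Theorems 6 and 9 recover the dependence on the sensitive workload and on $\epsilon$, and Theorem 3 recovers the exact local risk. Amin et al. [2] prove a different equivalence, between pan-privacy under repeated intrusions and sequentially interactive LDP.

**Techniques.** Revealing random coordinates to remove correlations is the pinning argument of [22, 24], used for de Finetti theorems in [5]. Information bounds for DP on independent inputs appear in [21]. Conversions from approximate to pure LDP appear in [6]. Lemma 8 is a special case, up to its constant, of known weighted square-function estimates [8, 27], and we include a short proof. Applying such estimates one variable at a time follows Pipher [23].

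## 8 CONCLUSIONS

When one release of a large table must support arbitrary cohorts chosen later, a trusted curator is no more accurate than one round of local randomization. The equivalence is asymptotically exact for small cohorts. For counts it holds up to constants on large cohorts, under the conditions of Theorems 6 and 9. In that setting the error of MDA queries under LDP is the cost of supporting ad hoc cohorts, and it would remain if the server were trusted.

## A PROOFS

**Proof of Theorem 3:**

Put $\zeta=s\sqrt{N/n}$. Since $\eta<1$, we have $\zeta<1/4$, so $n/(Ns)>16$. Therefore
$$K\ge\frac n{2Ns}-1\ge\frac n{3Ns},\qquad b\ge sK\ge\frac n{3N}.$$
Take $D$ from Algorithm 1. If $x_l$ is the $j$-th occurrence of its value in $(x_1,\dots,x_s)$, let $u_l=I_{x_l,t+j}$. These rows exist because $t+s\le b$. They are distinct and satisfy $D_{u_l}=x_l$.

*Step 1: the rows are nearly independent given $F$.* For $c\in\{0,\dots,b\}^X$, let $\Pi_c=(I_{x,j})_{x\in X,\,j\le c_x}$ and
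$$\Phi_x(c)=H(I_{x,b+1}\mid Y,\Pi_c).$$
This function is nonincreasing in $c$. Permuting $I_{x,1},\dots,I_{x,b+1}$ preserves the joint law of all the row indices and $Y$. So $\Phi_x(c)$ is unchanged if $I_{x,b+1}$ is replaced by $I_{x,j}$ for any $c_x<j\le b+1$. For the same reason, $u_l$ has conditional law $p_{x_l}$ given $F$.

We bound the range of $\Phi_x$. Clearly $\Phi_x(0)\le\ln n$. Now condition on $\Pi_{b\mathbf 1}$. The row $I_{x,b+1}$ is uniform on the $n-bN\ge n/2$ remaining rows. Let $W_u$ be the law of $Y$ when this row is $u$, and let $\bar W$ be the average of these laws.

Swapping rows $u$ and $u'$ couples the two conditional tables so that they differ in at most two records. Hence, for every event $O$,
$$W_u(O)\le e^{2\epsilon}\bar W(O)+\delta',\qquad \delta'=(1+e^\epsilon)\delta.$$
For $O=\{W_u>2e^{2\epsilon}\bar W\}$ this gives $W_u(O)\le2\delta'$. Also $W_u\le n\bar W$ everywhere. Thus
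$$I(I_{x,b+1};Y\mid\Pi_{b\mathbf 1})\le2\epsilon+\ln2+2\delta'\ln n\le2\epsilon+\ln2+1 .$$
It follows that $\Phi_x(0)-\Phi_x(b\mathbf 1)\le2\epsilon+2\ln2+1\le3(1+\epsilon)$.

By the chain rule and monotonicity,
$$
\begin{aligned}
\mathbf E_F\,\mathrm{KL}\Big(\mathrm{law}(u_1,\dots,u_s\mid F)\,\Big\|\,\bigotimes_lp_{x_l}\Big)
&=\sum_l\big[H(u_l\mid F)-H(u_l\mid F,u_1,\dots,u_{l-1})\big]\\
&\le\sum_l\mathbf E_t\big[\Phi_{x_l}(t\mathbf 1)-\Phi_{x_l}((t+s)\mathbf 1)\big]\\
&\le\frac{3(1+\epsilon)s}{K}.
\end{aligned}\tag{1}
$$
The last step holds because the average over $t$ telescopes.

*Step 2: the laws $p_x$ are nearly private.* Fix $t$, and let $A_x$ be the joint law of $(F,I_{x,b+1})$.

Define $A_x^*$ by a second experiment. Draw the counts and rows as in Algorithm 1. Pick one further row $u$ uniformly among the unused rows, which is possible because $2bN\le n-1$. Put $x$ in that row, run $M$, and output $(F,u)$. Only the record in row $u$ depends on $x$. Hence $A_x^*(O)\le e^\epsilon A_{x'}^*(O)+\delta$ for all $x,x'$ and $O$.

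The two experiments differ only in the number of rows assigned to $x$ other than the output row. This number is uniform on $\{b,\dots,2b-1\}$ in the first, and on $\{b+1,\dots,2b\}$ in the second. So $\|A_x-A_x^*\|_1\le2/b$.

Define pointwise
$$a_x=\max\big(A_x^*,\ e^{-\epsilon}\max_{x'}A_{x'}^*\big).$$
Then $a_x\le e^\epsilon a_{x'}$ for all $x,x'$, and
$$\|a_x-A_x^*\|_1\le\sum_{x'}\big\|(e^{-\epsilon}A_{x'}^*-A_x^*)_+\big\|_1\le N\delta .$$
The marginal law of $F$ under $A_x$ does not depend on $x$. For each $F$ of positive probability, divide $a_x(F,\cdot)$ by that probability and call the resulting vector $\bar a_x$. Then
$$\bar a_x\le e^\epsilon\bar a_{x'},\qquad \mathbf E_F\|\bar a_x-p_x\|_1\le2/b+N\delta.\tag{2}$$

*Step 3: normalization.* Fix $F$ and let $v=\min_x\bar a_x$, so that $v\le\bar a_x\le e^\epsilon v$ for all $x$.

- If $v=0$, let every $R_x$ be uniform.
- Otherwise, if $\|v\|_1>1$ or $e^\epsilon\|v\|_1<1$, let every $R_x$ be $v/\|v\|_1$.
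- In the remaining case, move $\bar a_x$ along the segment toward $v$ or toward $e^\epsilon v$ until its mass is 1, and call the result $R_x$.

In each case the $R_x$ are distributions with $R_x\le e^\epsilon R_{x'}$. Also, $R_x-\bar a_x$ has one sign in all coordinates. Therefore
$$\|R_x-\bar a_x\|_1=\big|\|\bar a_x\|_1-1\big|\le\|\bar a_x-p_x\|_1 .$$
By (2), the expected total variation distance between $R_x$ and $p_x$ is at most $2/b+N\delta$.

Combine this with (1) and Pinsker's inequality. The total variation distance in the theorem is at most
$$\sqrt{\frac{3(1+\epsilon)s}{2K}}+\frac{2s}b+sN\delta\ \le\ \frac3{\sqrt2}\,\zeta\sqrt{1+\epsilon}+6\zeta^2+sN\delta\ \le\ \eta.\qquad\square$$

**Proof of Corollary 4:**

A curator can run a local randomizer on every row and publish the coins and the reports. This gives the upper bound.

The lower bound is trivial if $\eta\ge1$. Otherwise, run Algorithm 1 and give $Y$ and the reported rows to the curator's analyst, answering arbitrarily if two reports coincide. For each list of records and each query, the expected loss is within $\eta$ of an average of the analyst's expected losses on valid tables and cohorts. $\square$

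**Proof of Lemma 5:**

Draw $D\sim\mu^n$ and let $p=s/(2n)$. Independently label each row with $\xi_i\in\{+1,-1,0\}$, where
$$\Pr[\xi_i=\pm1\mid D_i=x]=\tfrac p2\big(P(x)\pm\Delta(x)\big).$$
These are valid probabilities by assumption. Marginally the labels are i.i.d., with $\Pr[\xi_i=\pm1]=p/2$. Let $S_i=|\xi_i|$ and $U_\pm=\{i:\xi_i=\pm1\}$.

The pairs $(D_i,\xi_i)$ are independent, so the chain rule gives
$$I(\xi;Y\mid S)\le\sum_iI(\xi_i;Y,\xi_{-i},D_{-i}\mid S_i)=\sum_iI(\xi_i;Y\mid S_i,D_{-i}).$$
Given $S_i=1$ and $D_{-i}$, the sign $\xi_i$ is uniform and $Y$ has law $K_\mu(y)\langle P,f_y\rangle$. The posterior mean of the sign is $\langle\Delta,f_y\rangle/\langle P,f_y\rangle$. The information about a uniform sign is at most the expected square of its posterior mean. Hence
$$I(\xi;Y\mid S)\le np\,J(P,\Delta)\le1/50 .$$

Let $\hat Z$ be the analyst's answer on $U_+$ minus the answer on $U_-$, both for the predicate $q$. Use the answer 0 for a cohort larger than $s$. If the signs were independent of $Y$ given $S$, then $\hat Z$ would be symmetric. By Pinsker's inequality, $\Pr[\hat Z\le0]\ge0.5-0.1=0.4$.

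The true difference $Z=\sum_i\xi_iq(D_i)$ has mean $s\beta/2$ and variance at most $s/2$. So
$$\Pr[Z<s\beta/4]\le\frac 8{s\beta^2}\le0.1 .$$
Since $\beta\le1$, we have $s\ge80$, and so $\Pr[\sum_iS_i>s]\le2/s\le0.1$.

Thus, with probability at least $0.2$, both cohorts have size at most $s$ and one of the two answers is off by at least $s\beta/8$. Given $D$, the cohorts are independent of the coins of the curator and the analyst. Markov's inequality gives $0.2\le2\,\mathrm{Err}(s)/(s\beta/8)^2$. $\square$

The next lemma is used for Theorems 6 and 9.

**Lemma 10 (Clipping).** *Fix $i$ and $z$ for an $(\epsilon,\delta)$-curator. Let $\tilde f_y$ be $f_y$ clipped either to $[e^{-\epsilon},e^\epsilon]$ or to $[0,e^\epsilon]$. For every $x$ in the support of $\mu$,*
$$\mathbf E_{y\sim K_\mu}|f_y(x)-\tilde f_y(x)|\le2\delta .$$
*With the first clipping, also $\mathrm{Var}_\mu(\tilde f_y)\le3\omega$ for every $y$.*

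**Proof of Lemma 10:**

Averaging Definition 1 gives $K_x(O)\le e^\epsilon K_\mu(O)+\delta$ and $K_\mu(O)\le e^\epsilon K_x(O)+\delta$. So each side of the clipping changes the expectation by at most $\delta$.

Since $\mathbf E_\mu f_y=1$, we have $\mathbf E_\mu|\tilde f_y-1|\le\mathbf E_\mu|f_y-1|\le2$. With the first clipping, also $|\tilde f_y-1|\le e^\epsilon-1$. Hence
$$\mathbf E_\mu(\tilde f_y-1)^2\le(e^\epsilon-1)\min(e^\epsilon-1,2)\le3\omega.\qquad\square$$

**Proof of Theorem 6:**

i) For $\epsilon\le1$ there is an $\epsilon$-LDP randomizer on the Euclidean unit ball whose output is unbiased and has variance $O(1/\epsilon^2)$ in every unit direction ([4]; Lemma 9 of [13]). Each user applies it to $b_x$. The server takes the inner product with $a_q$, adds $q(x_0)$, and sums over the cohort.

ii) Let $A(q,x)=q(x)-q(x_0)$. For distributions $\nu$ on $Q$ and $\mu$ on $X$, let $\|A\|_{\nu,\mu}$ be the trace norm of the matrix $\big(\sqrt{\nu(q)\mu(x)}\,A(q,x)\big)$. By [17], $\gamma=\max_{\nu,\mu}\|A\|_{\nu,\mu}$. Let $(\nu,\mu_0)$ attain the maximum, and let $\mu$ be the equal mixture of $\mu_0$ and the point mass at $x_0$.

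Put $A^\circ(q,x)=q(x)-\mathbf E_\mu q$ and $\Lambda=\|A^\circ\|_{\nu,\mu}$. Then $A(q,x)=A^\circ(q,x)-A^\circ(q,x_0)$. Each of these two terms has $\|\cdot\|_{\nu,\mu_0}$-norm at most $\sqrt2\Lambda$, because $\mu_0\le2\mu$ and $\mu(x_0)\ge1/2$. So $\Lambda\ge\gamma/\sqrt8$.

Restrict to the supports of $\nu$ and $\mu$. Let $O$ be the partial isometry in the polar decomposition of $\big(\sqrt{\nu(q)\mu(x)}\,A^\circ(q,x)\big)$, and let $\Delta_q(x)=O(q,x)/\sqrt{\nu(q)\mu(x)}$. Since $O$ annihilates the vector $\sqrt\mu$, for every function $f$,
$$\mathbf E_\mu\Delta_q=0,\qquad \mathbf E_\nu\langle\Delta_q,q\rangle=\Lambda,\qquad \mathbf E_\nu\langle\Delta_q,f\rangle^2\le\mathrm{Var}_\mu(f).$$

Let $B=\max_{q,x}|\Delta_q(x)|$, which depends only on $Q$. Let $J_q=J(1,\Delta_q)$ and $\bar J=\mathbf E_\nu J_q$. In the square $\langle\Delta_q,f_y\rangle^2$, replace one factor by $\langle\Delta_q,\tilde f_y\rangle$, using the first clipping. Since $|\langle\Delta_q,f_y\rangle|\le B$, Lemma 10 and Cauchy–Schwarz give
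$$\bar J\le\sqrt{3\omega\bar J}+2B^2\delta,\qquad\text{so}\qquad \bar J\le3\omega+4B^2\delta .$$
For $\epsilon\le1$ we have $\omega\le1.1\epsilon^2$. Taking $s_0=6B^2/\epsilon^2$ therefore gives $\bar J\le4\epsilon^2$.

By Jensen's inequality, some $q$ satisfies
$$\langle\Delta_q,q\rangle\ge\Lambda\sqrt{(J_q+4\epsilon^2)/(8\epsilon^2)} .$$
Apply Lemma 5 with $P=1$ and $\Delta=\theta\Delta_q$, where $\theta^2=1/\big(25s(J_q+4\epsilon^2)\big)$. Its hypotheses hold:

- $\theta B\le1$, because $s\ge s_0$;
- $sJ(1,\Delta)=s\theta^2J_q\le1/25$;
- $s\beta^2\ge\Lambda^2/(200\epsilon^2)\ge\gamma^2/(1600\epsilon^2)\ge80$.

Hence $\mathrm{Err}(s)\ge s\gamma^2/(640\cdot1600\,\epsilon^2)$. $\square$

**Proof of Theorem 7:**

Changing the record changes the laws of at most two bits. The likelihood ratio is at most
$$\frac{1/2}{1/(e^\epsilon+1)}\cdot\frac{e^\epsilon/(e^\epsilon+1)}{1/2}=e^\epsilon .$$

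Given the dimensions and levels, the normalized bits in Algorithm 2 are independent. They have mean $\mathbf 1[v'=v]$ and variance $4/\omega+\mathbf 1[v'=v]$.

A record satisfying $q$ lies in exactly one product of cells from the decomposition, and other records lie in none. So $\Pr[v\in B]=\pi q(x)$, and $Z$ is unbiased.

The set $B$ is nonempty with probability at most $\pi h^k$, and $|B|\le2^{(b+1)k}m^{r-k}$. Using $h\le L$,
$$
\mathbf EZ^2=\frac{2\Pr[v\in B]+4\,\mathbf E|B|/\omega}{\pi^2}\le\frac{\binom dk}{\binom rk}\,h^k\Big(2+\frac{2^{k+2}\,2^{bk}m^{r-k}}\rho\Big).
$$
Choose the parameters as follows.

- If $\log_2\rho<k$, take $r=k$ and $b=1$. The bound is at most $(dL)^k(2+4^{k+1}/\rho)\le C_kV$.
- If $k\le\log_2\rho<kL$, take $r=k$ and $b=\lfloor(\log_2\rho)/k\rfloor$. Then $2^{bk}\le\rho$ and $h\le4kL/\log_2\rho$. The bound is at most $C_kV$.
- If $\log_2\rho\ge kL$, take $b=L$ and $r=\min(d,\lfloor(\log_2\rho)/L\rfloor)$. Then $h=1$, $m^r\le\rho$ and $\binom dk/\binom rk\le(kd/r)^k$. The bound is at most $C_k(1+V)$.

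Reports of different users are independent, so their variances add. $\square$

**Proof of Lemma 8:**

Scale $W$ so that $1\le W\le\Gamma$. Let $\alpha=1/(2+\ln\Gamma)\le1/2$. Then $W^{1-\alpha}\le W\le eW^{1-\alpha}$. For $|u|<1$,
$$
\frac{(1+u)^{1-\alpha}+(1-u)^{1-\alpha}}2\le1-\frac{\alpha u^2}4,\qquad
\frac{|(1+u)^{1-\alpha}-(1-u)^{1-\alpha}|}2\le|u| .
$$
The first inequality holds because the nonconstant even terms of the binomial series are negative, and the quadratic term is $-\alpha(1-\alpha)u^2/2$. The second holds because the odd part is convex on $[0,1]$, vanishes at 0, and is at most 1 at 1.

Let $W_j=\mathbf E[W\mid\chi_1,\dots,\chi_j]$ and $H_j=\sum_{i\le j}a_i\chi_i$. Given the first $j-1$ signs, write $W_j=W_{j-1}(1+u\chi_j)$. Then
$$
\begin{aligned}
\mathbf E_{\chi_j}\big[W_j^{1-\alpha}H_j^2\big]
&\le W_{j-1}^{1-\alpha}\Big(H_{j-1}^2+a_j^2-\tfrac\alpha4u^2H_{j-1}^2+2|a_juH_{j-1}|\Big)\\
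&\le W_{j-1}^{1-\alpha}\Big(H_{j-1}^2+\big(1+\tfrac4\alpha\big)a_j^2\Big).
\end{aligned}
$$
Sum over $j$, and use $\mathbf E[W_{j-1}^{1-\alpha}a_j^2]\le\mathbf E[W_{j-1}a_j^2]=\mathbf E[Wa_j^2]$. The claim follows because $e(1+4/\alpha)\le13/\alpha$. $\square$

**Proof of Theorem 9:**

*Step 1: a random query and its cohorts.* Form $k$ disjoint groups of $g=\lfloor d/k\rfloor\ge d/(2k)$ dimensions. Fix any remaining dimensions to 0, and let $\mu$ be uniform on the rest. Write values in binary, most significant bit first.

Draw $\tau=(a_1,\dots,a_k,t_1,\dots,t_k)$ uniformly, where $a_l$ is a dimension in group $l$ and $t_l$ is an integer with $L+1$ bits. Let
$$q_\tau(x)=\prod_l\mathbf 1\big[x_{a_l}<\lceil t_l/2\rceil\big].$$
For $j\in[L]^k$, the *$j$-prefixes* of $\tau$ are the first $j_l-1$ bits of each $t_l$. The $j$-prefixes of a record $x$ are the first $j_l-1$ bits of each $x_{a_l}$. Define:

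- $\kappa_j$, the density of $\mu$ conditioned on $x$ having the same $j$-prefixes as $\tau$;
- $\chi_j(x)=\prod_l(-1)^{\text{bit }j_l\text{ of }x_{a_l}}$;
- $\sigma_j=\prod_l\sigma(t_l,j_l)$, where $\sigma(t,i)$ is $+1$ if bits $i$ and $i+1$ of $t$ differ, and $-1$ otherwise.

Let $\theta=c\min(1,\sqrt{V/s})$, where $c\le1/2$ will depend only on $k$. Let $\lambda=\theta$ if $\rho\le2$, and $\lambda=1/2$ otherwise. Put
$$\bar\kappa=L^{-k}\sum_j\kappa_j,\qquad P_\tau=1-\lambda+\lambda\bar\kappa,\qquad \Delta_\tau=L^{-k}\sum_j\sigma_j\kappa_j\chi_j .$$
Then $\mathbf E_\mu\Delta_\tau=0$ and $|\Delta_\tau|\le\bar\kappa\le m^k$. Hence $\theta|\Delta_\tau|\le\lambda|\Delta_\tau|\le P_\tau$.

We also have $s\lambda m^k\le n$. This is immediate in case (a). In case (b) it follows from $s\theta\le\sqrt{nV}$. Therefore $P_\tau\le2n/s$.

*Step 2: the answer moves.* Consider one dimension and one level $i$. The values that share the prefix of $t$ form an interval of length $2A$, where $A=2^{L-i}$. Let $t'\in\{0,\dots,4A-1\}$ be the remaining bits of $t$, and let $T=\lceil t'/2\rceil$. This dimension contributes the factor $\min(T,2A-T)/(2A)$ to $\langle\kappa_j\chi_j,q_\tau\rangle$.

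Both this factor and $\sigma(t,i)$ are invariant under $t'\mapsto4A-1-t'$. For $t'<2A$, the sign is $-1$ on $[0,A)$ and $+1$ on $[A,2A)$. Pairing $t'$ with $t'+A$ shows that the mean of the signed factor is $1/8$ if $A\ge2$, and $1/4$ if $A=1$.

The $t_l$ are independent, so $\beta_\tau=\langle\Delta_\tau,q_\tau\rangle$ satisfies
$$\mathbf E_\tau\beta_\tau\ge8^{-k},\qquad\beta_\tau\le1.\tag{3}$$

*Step 3: one output carries little information.* Fix $i,z,y$ and write $f=f_y$, so that $\mathbf E_\mu f=1$. Let $\tilde f$ be the first clipping of Lemma 10 if $\rho\le2$, and the second otherwise. We claim that there is $J_0\le C_k/V$ such that every function $G(\tau)$ satisfies
$$\mathbf E_\tau\big[G\langle\Delta_\tau,\tilde f\rangle\big]\le\sqrt{J_0\;\mathbf E_\tau\big[G^2\langle P_\tau,f\rangle\big]}.\tag{4}$$

Let $\mathcal E_j$ be the space of functions $\sigma_ju$, where $u$ depends only on $a=(a_1,\dots,a_k)$ and the $j$-prefixes of $\tau$. These spaces are mutually orthogonal. Indeed, if $j_l>j_l'$, then flipping bit $j_l+1$ of $t_l$ negates every function in $\mathcal E_j$ and fixes every function in $\mathcal E_{j'}$.

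**Case $\rho\le2$.** By orthogonality,
$$\mathbf E_\tau\langle\Delta_\tau,\tilde f\rangle^2=\frac1{g^kL^{2k}}\sum_{a,j}\mathbf E_t\langle\kappa_j\chi_j,\tilde f\rangle^2 .$$
The $(a,j)$ term is a sum of squared Walsh coefficients of $\tilde f$. It runs over the characters that involve exactly the dimensions $a_1,\dots,a_k$ and whose last bit in dimension $a_l$ is $j_l$. These sets of characters are disjoint and exclude the constant character. So the whole sum is at most $\mathrm{Var}_\mu(\tilde f)\le3\omega$.

Since $\langle P_\tau,f\rangle\ge1/2$, Cauchy–Schwarz gives (4) with $J_0=6\rho/(gL)^k$.

**Case $\rho>2$.** Let $G_j=\mathbf E[G\sigma_j\mid a,\ j\text{-prefixes of }\tau]$. Let $G_{a,j}(x)$ be the same function evaluated at the $j$-prefixes of $x$. Writing $\chi_{a,j}$ to show the dependence of $\chi_j$ on $a$, put
$$H=\sum_{a,j}G_{a,j}\,\chi_{a,j},\qquad W=\tilde f+L^k .$$
The prefixes of $\tau$ are uniform, and $\mathbf E_\mu\tilde f\le1$. Hence
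$$\mathbf E_\tau\big[G\langle\Delta_\tau,\tilde f\rangle\big]=\frac{\mathbf E_\mu[\tilde fH]}{(gL)^k}\le\frac{\sqrt{\mathbf E_\mu[WH^2]}}{(gL)^k}.\tag{5}$$

Here $\omega>2$, which implies $e^\epsilon\le2\omega$. So $\max W/\min W\le1+2\rho$. Also $2+\ln(1+2\rho)\le4\log_2\rho$.

Order the bits of each group by dimension and then by position. Within group $l$, the coefficient $G_{a,j}$ depends only on bits that precede bit $j_l$ of dimension $a_l$. Apply Lemma 8 to the bits of group 1, with the other groups fixed. Then apply it to each resulting coefficient in the bits of group 2, and continue through all $k$ groups. This gives
$$\mathbf E_\mu[WH^2]\le(52\log_2\rho)^k\sum_{a,j}\mathbf E_\mu[WG_{a,j}^2].\tag{6}$$

The function $\sigma_jG_j$ is the projection of $G$ onto $\mathcal E_j$. Bessel's inequality therefore gives $\sum_j\mathbf E_\tau G_j^2\le\mathbf E_\tau G^2$. Conditional Jensen and $\tilde f\le f$ give $\mathbf E_\tau[G_j^2\langle\kappa_j,\tilde f\rangle]\le\mathbf E_\tau[G^2\langle\kappa_j,f\rangle]$. Therefore
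$$
\begin{aligned}
\sum_{a,j}\mathbf E_\mu[WG_{a,j}^2]&=g^k\sum_j\mathbf E_\tau\big[G_j^2\,(L^k+\langle\kappa_j,\tilde f\rangle)\big]\\
&\le(gL)^k\,\mathbf E_\tau\big[G^2(1+\langle\bar\kappa,f\rangle)\big]\\
&=2(gL)^k\,\mathbf E_\tau\big[G^2\langle P_\tau,f\rangle\big].
\end{aligned}\tag{7}
$$
Together, (5)–(7) give (4) with $J_0=2\big(52\log_2\rho/(gL)\big)^k$. In both cases $J_0\le C_k/V$.

*Step 4: choosing the query.* Let $\bar J=\mathbf E_\tau J(P_\tau,\Delta_\tau)$. The law of $(i,z,y)$ does not depend on $\tau$. For each $(i,z,y)$, take
$$G=\frac{\langle\Delta_\tau,f_y\rangle}{\langle P_\tau,f_y\rangle}.$$
Then $|G|\le1/\lambda$, and
$$\bar J=\mathbf E\big[G\langle\Delta_\tau,f_y\rangle\big]=\mathbf E\big[G^2\langle P_\tau,f_y\rangle\big].$$
Since $\mathbf E_\mu|\Delta_\tau|\le1$, Lemma 10 and (4) give $\bar J\le\sqrt{J_0\bar J}+2\delta/\lambda$. Hence $\bar J\le J_0+4\delta/\lambda$. Using $\theta\le\lambda$ and $\delta\le1/s$,
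$$s\theta^2\bar J\le c^2VJ_0+4c .$$

By (3), $\beta_\tau\ge8^{-k}/2$ with probability at least $8^{-k}/2$. By Markov's inequality, one such $\tau$ also satisfies $J(P_\tau,\Delta_\tau)\le4\cdot8^k\bar J$. For $c$ small enough in terms of $k$, this $\tau$ has $sJ(P_\tau,\theta\Delta_\tau)\le1/25$.

Finally,
$$s(\theta\beta_\tau)^2\ge\frac{c^2}{4\cdot64^{k}}\min(s,V),$$
which is at least 80 once $\min(s,V)\ge C_k$. Lemma 5, applied to $(P_\tau,\theta\Delta_\tau,q_\tau)$, gives
$$\mathrm{Err}(s)\ge\frac{s^2\theta^2\beta_\tau^2}{640}\ge c_k\,s\min(s,V).\qquad\square$$
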